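\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\orb}{O}
\DeclareMathOperator{\POL}{POL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\jet}{jet}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Complete eigenstructures of general and skew-symmetric complex matrix polynomials are group orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that two complex matrix polynomials of the same size and grade, regular or singular, have the same complete eigenstructure if and only if they lie in the same orbit of an explicit group of polynomial automorphisms of the space of coefficients. The same holds for $m\times m$ skew-symmetric matrix polynomials of any grade $d$, with a group generated by the congruences and $d$ quadratic maps. In this case one congruence and $m(m+1)$ quadratic operations always suffice, independently of $d$. For complex symmetric matrix polynomials of size and grade at least two no such group exists, even if holomorphic automorphisms are allowed.
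\end{abstract}

\section{Introduction}

The theory of matrix pencils rests on a group action. By Kronecker's theorem, two complex pencils of the same size have the same complete eigenstructure (elementary divisors and minimal indices) exactly when they are strictly equivalent \cite{Gant}. For symmetric and skew-symmetric pencils the same is true with congruence \cite{Thom}. For higher grade, the sets of matrix polynomials with a fixed complete eigenstructure are still called \emph{orbits}, and they are the basic objects in the work on stratifications \cite{Dmyt,DJKV} and on generic eigenstructures \cite{DDD,DmDo17,DmDo18}. However, the name is only an analogy. De Ter\'an, Dmytryshyn and Dopico remark, after \cite[Def.~3.3]{DDD}, that their definition of orbit does not come from a group action. Constant transformations are too few, since the dimension of the orbits grows with the grade, and unimodular transformations preserve neither the grade nor the minimal indices. For this reason the orbits are usually studied through linearizations, and in \cite{DDD} an even grade has to be raised by one before this can be done.

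In this paper we decide, for general, skew-symmetric, and symmetric matrix polynomials over $\C$, whether the missing group exists. In the first two cases it does. We construct elementary operations that are polynomial in the coefficients, are defined and invertible on the whole space, and preserve the grade and the complete eigenstructure. Our main result is that, together with the constant transformations, they carry a matrix polynomial to any other one with the same complete eigenstructure. There is no restriction on the size, the rank, the leading coefficient, or the parity of the grade. In the skew-symmetric case the operations are very simple: a column is split into its terms of low and of high degree, and the exterior product of the two parts is added to the polynomial. In the symmetric case the group exists only for pencils and for scalar polynomials. Table~\ref{tab} summarizes the results.

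\begin{table}[ht]
\centering
{\small
\begin{tabular}{|l|p{3.2cm}|p{6.3cm}|}
\hline
 & \textbf{Pencils} ($d=1$) & \textbf{Polynomials} ($d>1$)\\ \hline
\textbf{General} & strict equivalence \cite{Gant} & strict equivalence, row and column operations (Theorem~\ref{th:gen})\\ \hline
\textbf{Skew-symmetric} & congruence \cite{Thom} & congruence and quadratic transvections (Theorem~\ref{th:skew})\\ \hline
\textbf{Symmetric} & congruence \cite{Thom} & no group of holomorphic automorphisms if $m\ge2$ (Theorem~\ref{th:sym})\\ \hline
\end{tabular}}
\caption{Groups whose orbits are the sets of complex matrix polynomials with the same complete eigenstructure. Here $d$ is the grade and $m$ is the size.}
\label{tab}
\end{table}

Transformations that preserve both the degree and the spectrum have been sought for a long time, mainly in order to decouple or deflate vibrating systems. The structure preserving transformations of \cite{GFP,GTW,LaZa,TGM} and the isospectral flows of \cite{ChDB} act through a linearization, with parameters that are constrained by the given polynomial. They do not form a group acting on the space of coefficients. The closest earlier result that we know is due to Shapiro \cite[Thm.~2.2]{Shap}: the sets of \emph{monic} matrix polynomials with a fixed Smith form are the symplectic leaves of a Poisson structure. His result describes the orbits as leaves of a foliation, and does not provide a group of polynomial maps. The vector fields $V_N$ that we use are his Hamiltonian vector fields \cite[Prop.~2.4]{Shap}, written for arbitrary matrix polynomials, and the factorizations behind them are dressing transformations in the sense of \cite{STS}. We also borrow the resolvent identity for integrable kernels \cite{IIKS}, and some results and techniques on groups of automorphisms from \cite{AFKKZ}. To the best of our knowledge, the group actions constructed here and the three theorems in Table~\ref{tab} are new.

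The paper is organized as follows. Section~\ref{sec:pre} collects the known results that we need. Section~\ref{sec:aux} contains a criterion for a group to be transitive on every orbit. Sections~\ref{sec:skew} and~\ref{sec:gen} present the main results, Theorems~\ref{th:skew} and~\ref{th:gen}, for skew-symmetric and for general matrix polynomials. Section~\ref{sec:sym} treats the symmetric case, and Section~\ref{sec:concl} gives the conclusions and some open questions.

\section{Matrix polynomials and their orbits}\label{sec:pre}

\subsection{Complete eigenstructure}

Let $d\ge1$. We write $\POL_{d,m\times n}$ for the space of complex $m\times n$ matrix polynomials of grade $d$, that is, of degree at most $d$. The subspaces of $\POL_{d,m\times m}$ defined by $P^T=-P$ and by $P^T=P$ are $\POL^{ss}_{d,m\times m}$ and $\POL^{s}_{d,m\times m}$.

The \emph{complete eigenstructure} of $P$ consists of its finite elementary divisors, its infinite elementary divisors (those of $\lambda^dP(1/\lambda)$ at zero), and its left and right minimal indices. The latter are the degrees of the vectors in minimal bases of the left and right null spaces of $P$ over $\C(\lambda)$. The size and the complete eigenstructure determine the (normal) rank.

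\begin{definition}
The \emph{orbit} $\orb(P)$ of $P\in\POL_{d,m\times n}$ is the set of elements of $\POL_{d,m\times n}$ with the same complete eigenstructure as $P$. If $P$ is skew-symmetric or symmetric, then $\orb^{ss}(P)$ or $\orb^s(P)$ is the subset of $\orb(P)$ with the same symmetry.
\end{definition}

A rational matrix $R$ is uniquely the sum of a polynomial part $[R]_+$ and a strictly proper part $[R]_-$. We denote by $\Res R$ the coefficient of $\lambda^{-1}$ in its expansion at infinity. The proper rational functions form a principal ideal domain $\C_{pr}(\lambda)$. A square matrix is \emph{unimodular} if it is invertible over $\C[\lambda]$, and \emph{biproper} if it is invertible over $\C_{pr}(\lambda)$. We use the following classical facts.

\begin{theorem}\label{th:classical}
\begin{itemize}
\item[\rm(a)] {\rm\cite{Gant,MMMM,Newm}} The rank and the finite elementary divisors of $P\in\POL_{d,m\times n}$ determine, and are determined by, the Smith form of $P$ over $\C[\lambda]$. The same holds for the rank and the infinite elementary divisors, and the Smith form of $\lambda^{-d}P$ over $\C_{pr}(\lambda)$. Over either ring, a skew-symmetric matrix with invariant factors $g_1,g_1,\dots,g_k,g_k$ is congruent to $\bigoplus_j\left[\begin{smallmatrix}0&g_j\\-g_j&0\end{smallmatrix}\right]\oplus0$.
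\item[\rm(b)] {\rm\cite{Forn}} Let the columns of $Z$ be a minimal basis of a subspace of $\C(\lambda)^n$, with degrees $\varepsilon_j$. They are a basis of the $\C[\lambda]$-module of polynomial vectors in the subspace, and the columns of $Z\diag(\lambda^{-\varepsilon_j})$ are a basis of the $\C_{pr}(\lambda)$-module of proper vectors in it.
\item[\rm(c)] {\rm\cite{FuWi}} Every invertible rational matrix can be written as $U\diag(\lambda^{\kappa_j})F^{-1}$, with $U$ unimodular, $F$ biproper, and $\kappa_j\in\mathbb Z$.
\end{itemize}
\end{theorem}

\subsection{Groups of polynomial automorphisms}

A \emph{polynomial automorphism} of a complex vector space is a polynomial map with a polynomial inverse. A \emph{one-parameter group} is a family of maps $\gamma_t(P)$, polynomial in $(t,P)$, such that $\gamma_0$ is the identity and $\gamma_s\circ\gamma_t=\gamma_{s+t}$. Its \emph{velocity} at $P$ is $\frac{d}{dt}\gamma_t(P)|_{t=0}$. The groups that we consider need not have finite dimension, but their orbits behave like those of algebraic groups.

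\begin{theorem}{\rm\cite[Props.~1.3 and 1.5]{AFKKZ}}\label{th:afkkz}
Let $\Gamma$ be a group of polynomial automorphisms generated by a family of connected algebraic groups acting algebraically. Then every orbit $\Gamma P$ is Zariski locally closed, and $\Gamma P=H_1\cdots H_sP$ for some members $H_1,\dots,H_s$ of the family.
\end{theorem}

In particular $\Gamma P$ is irreducible and, being homogeneous, smooth.

\section{Auxiliary results on matrix polynomials with the same complete eigenstructure}\label{sec:aux}

\subsection{Links between matrix polynomials}

For $P\in\POL_{d,m\times n}$, let $G(P)$ be the group of pairs $(E_1,E_2)$ of invertible rational matrices such that
\[
E_1P=PE_2,\qquad \eta E_1=\eta\ \text{ whenever }\eta P=0,\qquad E_2\zeta=\zeta\ \text{ whenever }P\zeta=0 .
\]
Choose invertible rational matrices with $A_1^{-1}PA_2=I_r\oplus0$. Then $G(P)$ consists of the pairs
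\begin{equation}\label{eq:block}
E_1=A_1\begin{bmatrix}K&K_1\\0&I\end{bmatrix}A_1^{-1},\qquad
E_2=A_2\begin{bmatrix}K&0\\K_2&I\end{bmatrix}A_2^{-1},
\end{equation}
with $K$ invertible and $K_1,K_2$ arbitrary. In particular $\det E_1=\det E_2$. If $P$ is skew-symmetric, we can instead choose $A_2^TPA_2=J\oplus0$ with $J$ nonsingular. The pairs in $G(P)$ with $E_1=E_2^{-T}$ are then those in which $E_2$ has the form \eqref{eq:block} with $K^TJK=J$.

\begin{definition}
A \emph{link} starting at $P$ is a quadruple $(U_1,U_2,F_1,F_2)$, with $U_i$ unimodular and $F_i$ biproper, such that $(U_1F_1^{-1},U_2F_2^{-1})\in G(P)$. Its \emph{end} is
\[
Q=U_1^{-1}PU_2=F_1^{-1}PF_2 .
\]
The link is \emph{skew} if $P$ is skew-symmetric, $U_1=U_2^{-T}$, and $F_1=F_2^{-T}$.
\end{definition}

The conditions on the null spaces say that $\eta U_1=\eta F_1$ if $\eta P=0$, and that $U_2^{-1}\zeta=F_2^{-1}\zeta$ if $P\zeta=0$. Hence the componentwise product of a link from $P$ to $Q$ and a link from $Q$ to $R$ is a link from $P$ to $R$. A strict equivalence is a link with constant $U_i=F_i$.

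\begin{lemma}\label{lem:link}
Let $P\in\POL_{d,m\times n}$.
\begin{itemize}
\item[\rm(a)] The end of any link starting at $P$ belongs to $\orb(P)$.
\item[\rm(b)] Every $Q\in\orb(P)$ is the end of a link starting at $P$ with $\det(U_iF_i^{-1})=1$ for $i=1,2$. If $P$ and $Q$ are skew-symmetric, this link can be chosen skew.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The matrix $Q=U_1^{-1}PU_2$ is polynomial and $\lambda^{-d}Q=F_1^{-1}(\lambda^{-d}P)F_2$ is proper, so $Q$ has grade $d$. By Theorem~\ref{th:classical}(a), $P$ and $Q$ have the same rank and elementary divisors. The map $\zeta\mapsto U_2^{-1}\zeta=F_2^{-1}\zeta$ is an isomorphism between their right null spaces. It is a bijection on polynomial vectors because $U_2$ is unimodular, and it preserves degrees because $F_2$ is biproper. So the right minimal indices agree, and the left ones agree for the same reason.

(b) We may assume that the rank $r$ is positive. Let the columns of $Z_P,Z_Q$ be right minimal bases and the rows of $L_P,L_Q$ be left minimal bases, all ordered by degree. Write $A_P^{-1}PB_P=A_Q^{-1}QB_Q=\Sigma\oplus0$ for the common Smith form over $\C[\lambda]$, where $\Sigma$ is $r\times r$. The last $n-r$ columns of $B_P$ are a basis of the module of polynomial right null vectors of $P$. By Theorem~\ref{th:classical}(b) we may replace them by $Z_P$. Likewise we replace the last $m-r$ rows of $A_P^{-1}$ by $L_P$, and we do the same for $Q$. Then $U_1=A_PA_Q^{-1}$ and $U_2=B_PB_Q^{-1}$ satisfy
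\[
U_1^{-1}PU_2=Q,\qquad L_PU_1=L_Q,\qquad U_2^{-1}Z_P=Z_Q .
\]
Now repeat the construction over $\C_{pr}(\lambda)$ for $\lambda^{-d}P$ and $\lambda^{-d}Q$, with each vector of the minimal bases divided by $\lambda$ raised to its degree. The minimal indices of $P$ and $Q$ agree, so the scalings agree, and we get biproper $F_1,F_2$ satisfying the same three identities. This is a link from $P$ to $Q$.

The function $\delta=\det(U_1F_1^{-1})=\det(U_2F_2^{-1})$ is a unit of $\C_{pr}(\lambda)$. In the second construction, multiply the first columns of $A_P$ and $B_P$ by $\delta$. This changes neither the Smith form nor the null bases, and it makes both determinants equal to $1$.

In the skew-symmetric case use the congruences of Theorem~\ref{th:classical}(a), with $A_P=B_P^{-T}$ and $L_P=Z_P^T$, and similarly for $Q$. The link is then skew. Its determinants equal $1$ because the matrix $K$ in \eqref{eq:block} is symplectic.
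\end{proof}

\subsection{Families of links}

For a rational $n\times m$ matrix $N$ and $P\in\POL_{d,m\times n}$, define
\begin{equation}\label{eq:V}
V_N(P)=P[NP]_+-[PN]_+P=[PN]_-P-P[NP]_- .
\end{equation}
The first expression is polynomial and the second has degree less than $d$, so $V_N$ is a quadratic vector field on $\POL_{d,m\times n}$. It vanishes if $N$ is polynomial or if $N=O(\lambda^{-d-1})$ at infinity. Thus it depends only on the coefficients of $\lambda^{-1},\dots,\lambda^{-d}$ in the expansion of $N$, and it does so linearly. Also $V_N(P)^T=-V_{N^T}(P^T)$, so $V_N(P)$ is skew-symmetric if $P$ is skew-symmetric and $N$ is symmetric. With $X,Y$ constant and $N$ rational, we put
\[
\D(P)=\{XP+PY+V_N(P)\},\qquad \D^{ss}(P)=\{Y^TP+PY+V_N(P):N=N^T\}.
\]

A family of links depending on $t$ in an open set $\Omega\subseteq\C$ is \emph{holomorphic} if the entries of $U_i^{\pm1}$ and $F_i^{\pm1}$ are finite sums $\sum_j f_j(t)g_j(\lambda)$, with $f_j$ holomorphic on $\Omega$ and $g_j\in\C(\lambda)$. A dot denotes the derivative with respect to $t$.

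\begin{lemma}\label{lem:vel}
Let $P_t$ be the ends of a holomorphic family of links starting at a fixed $P$. Then
\begin{equation}\label{eq:ode}
\dot P_t=X(t)P_t+P_tY(t)+V_{N(t)}(P_t),
\end{equation}
where $X(t)$, $Y(t)=(F_2^{-1}\dot F_2)(\infty)$, and the coefficients of $N(t)$ at infinity are holomorphic in $t$. If the links are skew, we can take $X=Y^T$ and $N=N^T$.
\end{lemma}

\begin{proof}
Put $E_i=U_iF_i^{-1}$. By \eqref{eq:block},
\[
A_1^{-1}\dot E_1E_1^{-1}A_1=\begin{bmatrix}C&C_1\\0&0\end{bmatrix},\qquad
A_2^{-1}\dot E_2E_2^{-1}A_2=\begin{bmatrix}C&0\\C_2&0\end{bmatrix},
\]
with the same block $C=\dot KK^{-1}$. Hence $\dot E_1E_1^{-1}=PN_0$ and $\dot E_2E_2^{-1}=N_0P$ for $N_0=A_2\left[\begin{smallmatrix}C&C_1\\C_2&0\end{smallmatrix}\right]A_1^{-1}$. With $N=U_2^{-1}N_0U_1$ these identities become
\[
U_1^{-1}\dot U_1-F_1^{-1}\dot F_1=P_tN,\qquad U_2^{-1}\dot U_2-F_2^{-1}\dot F_2=NP_t .
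\]
Taking polynomial parts, we get $U_1^{-1}\dot U_1=[P_tN]_+-X$ and $U_2^{-1}\dot U_2=[NP_t]_++Y$, where $X=-(F_1^{-1}\dot F_1)(\infty)$. Substitution in $\dot P_t=P_tU_2^{-1}\dot U_2-U_1^{-1}\dot U_1P_t$ gives \eqref{eq:ode}.

For skew links $X=Y^T$ and $\dot E_1E_1^{-1}=-(\dot E_2E_2^{-1})^T$. The second identity gives $PN_0=PN_0^T$ and $N_0P=N_0^TP$. So $N_0$ may be replaced by its symmetric part, and then $N=U_2^{-1}N_0U_2^{-T}$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:path}
Let $Q\in\orb(P)$. There are a set $\Omega\subseteq\C$ with finite complement, containing $0$ and $1$, and a holomorphic family of links from $P$ to $P_t$, $t\in\Omega$, such that $P_0=P$ and $P_1$ is strictly equivalent to $Q$. If $P$ and $Q$ are skew-symmetric, the links can be chosen skew, with $P_1$ congruent to $Q$.
\end{lemma}

\begin{proof}
Take the link of Lemma~\ref{lem:link}(b) and write $E_i=U_iF_i^{-1}$ as in \eqref{eq:block}. The matrix $K$ lies in the special linear group over $\C(\lambda)$, or in the symplectic group in the skew case. So it is a product of elementary matrices, or of symplectic transvections, $I+T_j$ \cite{Artin}. Replace each $T_j$ by $tT_j$ and each $K_i$ by $tK_i$. We obtain $(E_1(t),E_2(t))\in G(P)$, polynomial in $t$ and with determinants $1$, such that $E_i(0)=I$ and $E_i(1)=E_i$. In the skew case we define $E_2(t)$ in this way and set $E_1(t)=E_2(t)^{-T}$.

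It remains to factor these matrices. Let $E(t)$ be either of them, and choose $k$ so that $\lambda^{-k}E(t)^{\pm1}$ is proper for all $t$. On polynomial vectors of degree at most $k$, consider the linear map
\[
\mathcal T_tf=[E(t)^{-1}f]_+ .
\]
It is represented by a finite matrix that is polynomial in $t$. Write $E(t)=U\diag(\lambda^{\kappa_j})F^{-1}$ by Theorem~\ref{th:classical}(c). Since $\det E(t)=1$, we have $\sum\kappa_j=0$. If some $\kappa_j$ is positive, then $Ue_j=\lambda^{-\kappa_j}E(t)Fe_j$ is a nonzero vector in the kernel of $\mathcal T_t$. If all $\kappa_j$ vanish and $\mathcal T_tf=0$, then $U^{-1}f$ is both polynomial and strictly proper, so $f=0$. Thus $E(t)$ has a factorization $UF^{-1}$ if and only if $\mathcal T_t$ is injective. This holds for $t=0$ and $t=1$, and hence outside a finite set.

Normalize the factorization by $F(\infty)=I$. Then $U=E(t)F$ has degree at most $k$, and it is the unique solution of $\mathcal T_tU=I$, read column by column. By Cramer's rule its coefficients are holomorphic in $t$. Moreover $F=E(t)^{-1}U$ and $\det U=\det F=1$. We thus have a holomorphic family of links, which is skew in the skew case by uniqueness. At $t=0$ all the factors equal $I$. At $t=1$ they are the original ones multiplied on the right by the constant matrices $F_i(\infty)^{-1}$.
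\end{proof}

\subsection{A criterion for transitivity}

\begin{theorem}\label{th:crit}
Let $\Gamma$ be the group of polynomial automorphisms of $\POL_{d,m\times n}$ generated by the strict equivalences and a family of one-parameter groups. Assume that:
\begin{itemize}
\item[\rm(i)] for each $\gamma_t$ in the family, $\gamma_t(P)$ is the end of a link starting at $P$ whose four matrices have determinant $1$, and whose entries are finite sums $\sum_j f_j(t,P)g_j(\lambda)$ with $f_j$ polynomial and $g_j\in\C(\lambda)$;
\item[\rm(ii)] for each $P$, the span of the velocities of the family at $P$ and of the matrices $XP+PY$ contains $\D(P)$.
\end{itemize}
Then the following statements hold for every $P$.
\begin{itemize}
\item[\rm(a)] $\orb(P)=\Gamma P$. This set is a smooth irreducible locally closed variety, and its tangent space at $P$ is $\D(P)$.
\item[\rm(b)] Let $Q\in\orb(P)$. Suppose that the members $\gamma^1,\dots,\gamma^k$ of the family suffice for {\rm(ii)} at $P$, and that $\delta^1,\dots,\delta^l$ suffice at $Q$. Then $Q$ is obtained from $P$ by applying an element of each of $\gamma^1,\dots,\gamma^k$, then a strict equivalence, and then an element of each of $\delta^l,\dots,\delta^1$.
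\end{itemize}
The same is true in $\POL^{ss}_{d,m\times m}$, with congruences, skew links, $X=Y^T$, $\D^{ss}$, and $\orb^{ss}$.
\end{theorem}

\begin{proof}
The proof is the same in both settings.

(a) By (i) and Lemma~\ref{lem:link}(a), $\Gamma P\subseteq\orb(P)$. By Theorem~\ref{th:afkkz} each $\Gamma$-orbit is a complex submanifold. By (ii), its tangent space at any of its points $R$ contains $\D(R)$.

Let $Q\in\orb(P)$ and take the curve $P_t$ of Lemma~\ref{lem:path}. By Lemma~\ref{lem:vel} it is an integral curve of the time-dependent holomorphic vector field $R\mapsto X(t)R+RY(t)+V_{N(t)}(R)$, which is tangent to every $\Gamma$-orbit. Given $t_0\in\Omega$, we can therefore solve this differential equation near $t_0$ inside the manifold $\Gamma P_{t_0}$, with initial value $P_{t_0}$. By uniqueness in the ambient space, the solution is $P_t$. So $\Gamma P_t$ is locally constant in $t$. Since $\Omega$ is connected, $P_1\in\Gamma P$, and hence $Q\in\Gamma P$.

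By Theorem~\ref{th:afkkz} and generic smoothness, some product map $H_1\times\dots\times H_s\to\Gamma P$ is a submersion at some point $(h_1,\dots,h_s)$. Compose it with $(h_1\cdots h_s)^{-1}$. We see that every tangent vector at $P$ is the derivative at $t=0$ of a curve $g(t)P$, where $g(0)P=P$ and $g(t)$ is a product of generators that depend holomorphically on $t$. By (i), this curve consists of the ends of a holomorphic family of links starting at $P$. By Lemma~\ref{lem:vel} the tangent vector belongs to $\D(P)$.

(b) Consider the map
\[
(t_1,\dots,t_k,S_1,S_2)\mapsto S_1\,(\gamma^k_{t_k}\circ\dots\circ\gamma^1_{t_1})(P)\,S_2 ,
\]
with $S_1,S_2$ constant and invertible. By (a) it is a submersion into $\orb(P)$ at $(0,\dots,0,I,I)$, so its image contains a nonempty Zariski open subset of $\orb(P)$. The same holds for the corresponding map at $Q$. As $\orb(P)$ is irreducible, the two images meet.
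\end{proof}

\section{Orbits of skew-symmetric matrix polynomials}\label{sec:skew}

For column vectors we write $a\wedge b=ab^T-ba^T$.

\begin{definition}
Let $x\in\C^m$ and $\phi=t_1\lambda^{-1}+\dots+t_d\lambda^{-d}$ with $t_k\in\C$. The \emph{transvection} $\tau_{x,\phi}$ of $\POL^{ss}_{d,m\times m}$ is the map
\[
\tau_{x,\phi}(P)=P+[\phi p]_+\wedge p,\qquad\text{where } p=Px .
\]
We denote by $\Gamma^{ss}$ the group generated by the congruences and the transvections.
\end{definition}

For example, write the first column of $P$ as $p=p_{\rm low}+\lambda^kp_{\rm high}$ with $\deg p_{\rm low}<k$. Then
\begin{equation}\label{eq:basic}
\tau_{e_1,\lambda^{-k}}(P)=P+p_{\rm high}\wedge p_{\rm low},\qquad k=1,\dots,d .
\end{equation}

\begin{lemma}\label{lem:tv}
Let $P\in\POL^{ss}_{d,m\times m}$.
\begin{itemize}
\item[\rm(a)] $\tau_{x,\phi}(P)=P+V_{\phi xx^T}(P)$, and this is the end of the skew link with $U_2=I-x[\phi p]_+^T$ and $F_2=I+x[\phi p]_-^T$. Both matrices have determinant $1$.
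\item[\rm(b)] $\tau_{x,\phi}(P)x=Px$ and $\tau_{x,\phi}\circ\tau_{x,\psi}=\tau_{x,\phi+\psi}$.
\item[\rm(c)] For invertible constant $S$ and $c\ne0$ we have $\tau_{x,\phi}(S^TPS)=S^T\tau_{Sx,\phi}(P)S$, $\tau_{cx,\phi}=\tau_{x,c^2\phi}$, and $\tau_{x,\phi}(cP)=c\,\tau_{x,c\phi}(P)$.
\end{itemize}
\end{lemma}

\begin{proof}
Skew-symmetry gives $x^Tp=0$, and so $x^T[\phi p]_\pm=0$. Hence $\det U_2=\det F_2=1$ and $E_2=U_2F_2^{-1}=I-\phi xp^T$. Since $x^TP=-p^T$, the matrix $E_2$ fixes the right null vectors of $P$, and for every rational vector $v$ we have
\begin{equation}\label{eq:shear}
(I-xv^T)^TP(I-xv^T)=P+v\wedge p .
\end{equation}
With $v=\phi p$ this gives $E_2^TPE_2=P$, and with $v=[\phi p]_+$ it gives $U_2^TPU_2=\tau_{x,\phi}(P)$. The formula with $V_{\phi xx^T}$ follows from \eqref{eq:V}. This proves (a). Part (b) follows from $([\phi p]_+\wedge p)x=0$, and part (c) from the definition.
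\end{proof}

By (b) and (c), $\Gamma^{ss}$ is generated by the congruences and the $d$ quadratic maps \eqref{eq:basic}. We can now prove our first main result.

\begin{theorem}\label{th:skew}
Let $m,d\ge1$ and $P,Q\in\POL^{ss}_{d,m\times m}$. The following statements are equivalent:
\begin{itemize}
\item[\rm(a)] $P$ and $Q$ have the same complete eigenstructure;
\item[\rm(b)] $Q\in\Gamma^{ss}P$;
\item[\rm(c)] $Q$ is obtained from $P$ by one congruence and at most $m(m+1)$ transvections.
\end{itemize}
Moreover, $\orb^{ss}(P)$ is a smooth irreducible variety with tangent space $\D^{ss}(P)$ at $P$.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{th:crit} to the one-parameter groups $t\mapsto\tau_{x,t\lambda^{-k}}$. Condition (i) holds by Lemma~\ref{lem:tv}(a). Let $x_1,\dots,x_\ell$, with $\ell=m(m+1)/2$, be the vectors $e_i$ and $e_i+e_j$, $i<j$. The matrices $x_jx_j^T$ are a basis of the symmetric matrices. So the velocities $V_{\lambda^{-k}x_jx_j^T}(P)$, $k=1,\dots,d$, span $\{V_N(P):N=N^T\}$ for every $P$, and (ii) holds. This gives the equivalence of (a) and (b), and the last assertion.

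In Theorem~\ref{th:crit}(b), use these $d\ell$ groups both at $P$ and at $Q$, listed so that those with the same $x_j$ are consecutive. By Lemma~\ref{lem:tv}(b), each run of $d$ factors is a single transvection. So $2\ell$ transvections suffice.
\end{proof}

\begin{example}
For $d=2$, the map \eqref{eq:basic} with $k=1$ sends
\[
\begin{bmatrix}0&-\lambda^2&-1\\ \lambda^2&0&0\\1&0&0\end{bmatrix}
\qquad\text{to}\qquad
\begin{bmatrix}0&-\lambda^2&-1\\ \lambda^2&0&\lambda\\1&-\lambda&0\end{bmatrix}.
\]
Both polynomials have one left and one right minimal index, equal to $2$, and no elementary divisors. They are not congruent, because their coefficients span spaces of dimensions $2$ and $3$.
\end{example}

For $2\le2r\le m-1$, the set of polynomials of rank at most $2r$ in $\POL^{ss}_{d,m\times m}$ is the closure of a single set $\orb^{ss}(W)$, by \cite[Thm.~4.5]{DDD}. Theorem~\ref{th:skew} shows that it is the closure of a single group orbit, exactly as for pencils. The same result of \cite{DDD} shows that the bound $m(m+1)$ has the right order.

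\begin{corollary}
Let $m\ge3$ and $r=\lfloor(m-1)/2\rfloor$. For all sufficiently large $d$, there are two polynomials in $\POL^{ss}_{d,m\times m}$ with the same complete eigenstructure that cannot be joined by congruences and fewer than $mr$ transvections.
\end{corollary}

\begin{proof}
The set of polynomials of rank at most $2r$ is the whole space if $m$ is odd. If $m$ is even, it is defined by the $md/2+1$ coefficients of the Pfaffian. In both cases $\dim\orb^{ss}(W)\ge mrd$. By Lemma~\ref{lem:tv}(c), the polynomials obtained from $W$ by congruences and at most $k$ transvections form the image of a variety of dimension $m^2+k(m+d)$. For $k<mr$ and large $d$ this is less than $mrd$.
\end{proof}

If the parameters of a transvection are allowed to depend on the column that it fixes, any finite number of polynomials can be moved at once, up to scalars. The device is that of replicas in \cite{AFKKZ}, where constant matrices are treated.

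\begin{theorem}\label{th:simult}
Let $P_1,\dots,P_k\in\POL^{ss}_{d,m\times m}$ be distinct. Let $Q_i\in\orb^{ss}(P_i)$, with no $Q_i$ a scalar multiple of another. Then there are nonzero scalars $c_i$ and a polynomial automorphism $\gamma$ of $\POL^{ss}_{d,m\times m}$, preserving all complete eigenstructures, such that $\gamma(P_i)=c_iQ_i$ for all $i$.
\end{theorem}

\begin{proof}
Let $\Gamma_0$ be generated by the transvections and the congruences of determinant $1$. By Theorem~\ref{th:skew} and Lemma~\ref{lem:tv}(c), $c_iQ_i\in\Gamma_0P_i$ for some $c_i\neq0$. The links given by $\Gamma_0$ have $\det F_2=1$. So the tangent space argument in the proof of Theorem~\ref{th:crit}(a) shows that the tangent space of $\Gamma_0R$ at $R$ is contained in the set $\D_0(R)$ of elements $Y^TR+RY+V_N(R)$ with $N=N^T$ and $\tr Y=0$.

For constant vectors with $x^Tv=0$ and a polynomial function $\theta$ of the coefficients of $Px$, consider the maps
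\[
P\mapsto P+t\,\theta(Px)\,(v+[\phi Px]_+)\wedge Px .
\]
They fix $Px$, so they form a one-parameter group. By \eqref{eq:shear} they send each $P$ into $\Gamma_0P$. Let $\widehat\Gamma$ be the group generated by all of them. It acts on the set $\mathcal C$ of $k$-tuples of distinct elements $R_i\in\Gamma_0P_i$, which is a smooth irreducible variety.

Fix $(R_1,\dots,R_k)\in\mathcal C$ and an index $i$. For a dense set of $x$ the vectors $R_jx$ are distinct, and we can choose $\theta$ equal to $1$ at $R_ix$ and to $0$ at the others. The velocity is then zero in all positions except the $i$th, where it is $Y^TR_i+R_iY+V_{\phi xx^T}(R_i)$ with $Y=-xv^T$. These vectors span $\D_0(R_i)$. By Theorem~\ref{th:afkkz}, every $\widehat\Gamma$-orbit is thus open in $\mathcal C$. So there is only one, and it contains both $(P_i)$ and $(c_iQ_i)$.
\end{proof}

\section{Orbits of general matrix polynomials}\label{sec:gen}

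The transvections are polynomial maps because $x^TPx=0$. A general $P$ satisfies no such identity with constant vectors. We use instead that $q\omega q^T=0$ for any row $q$ and any skew-symmetric matrix $\omega$.

\subsection{Row and column operations}

Fix $y\in\C^m$, a constant skew-symmetric $n\times n$ matrix $\omega$, and $\mu\in\C$. Put $z=\lambda-\mu$. For $P\in\POL_{d,m\times n}$ let
\[
q=y^TP,\qquad p=P\omega q^T,\qquad b(\lambda,u)=\frac{q(\lambda)\,\omega\,q(u)^T}{\lambda-u}.
\]
Then $y^Tp=q\omega q^T=0$, and $b$ is a symmetric polynomial in $\lambda$ and $u$. Let $b_0$, $b_1$, $b_2$ be the coefficients of $1$, $z$, and $z(u-\mu)$ in its Taylor expansion at $(\mu,\mu)$. For $t\in\C$ define
\begin{equation}\label{eq:par}
\begin{gathered}
B=\begin{bmatrix}b_0&b_1\\b_1&b_2\end{bmatrix},\qquad \Delta=\det B,\qquad \alpha=tb_0,\qquad\beta=t^2b_0\Delta-2tb_1,\\
H=\begin{bmatrix}\beta&\alpha\\ \alpha&0\end{bmatrix},\qquad \phi=\alpha z^{-2}+\beta z^{-1}.
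\end{gathered}
\end{equation}
The purpose of this choice of $\alpha$ and $\beta$ is the identity
\begin{equation}\label{eq:det1}
\det(I+BH)=1+\beta b_0+2\alpha b_1-\alpha^2\Delta=1 .
\end{equation}
For a scalar or row polynomial $f$, write $\jet f=\left[\begin{smallmatrix}f(\mu)\\f'(\mu)\end{smallmatrix}\right]$. Let $f$ be the row of degree at most one with $\jet f=(I+BH)^{-1}\jet q$. By \eqref{eq:det1} its coefficients are polynomials in $t$ and in the coefficients of $P$.

\begin{definition}
The \emph{row operation} with data $(y,\omega,\mu)$ and parameter $t$ is
\[
\rho_t(P)=\bigl(I+[\phi p]_-y^T\bigr)\,P\,F,\qquad\text{where } F=I-[\phi\,\omega q^Tf]_- .
\]
The \emph{column operations} are the maps $P\mapsto\rho_t(P^T)^T$, where $\rho_t$ is a row operation on $\POL_{d,n\times m}$. We denote by $\Gamma$ the group generated by the strict equivalences and the row and column operations.
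\end{definition}

\begin{lemma}\label{lem:row}
The maps $\rho_t$ form a one-parameter group of polynomial automorphisms of $\POL_{d,m\times n}$ that satisfies condition {\rm(i)} of Theorem~{\rm\ref{th:crit}}. Its velocity at $P$ is $V_N(P)$, where
\begin{equation}\label{eq:rowvel}
N=\Bigl(\frac{w(\mu)}{z^2}-\frac{w'(\mu)}{z}\Bigr)\omega q^Ty^T,\qquad w=q'\omega q^T .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The link.} For a polynomial $g$ define
\[
(\mathcal Kg)(\lambda)=q(\lambda)[\phi\,\omega q^Tg]_-(\lambda)=\operatorname*{res}_{u=\mu}\,b(\lambda,u)\phi(u)g(u),
\]
and apply $\mathcal K$ to rows entry by entry. The second expression shows that $\mathcal Kg$ is a polynomial and that
\begin{equation}\label{eq:jet}
\jet\mathcal Kg=BH\jet g .
\end{equation}
So $\tilde q:=qF=q-\mathcal Kf$ is polynomial, and $\jet\tilde q=\jet f$. It follows that $F=I-[\phi\,\omega q^T\tilde q]_-$.

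Let $E(\phi)=I+\phi\,\omega q^Tq$, which has determinant $1$. Then
\[
U:=E(\phi)F=F+\phi\,\omega q^T\tilde q=I+[\phi\,\omega q^T\tilde q]_+
\]
is polynomial. The function $\det U=\det F$ is polynomial and proper, with value $1$ at infinity, so it equals $1$. Next put $U_1=I+[\phi p]_+y^T$ and $F_1=I-[\phi p]_-y^T$. Since $y^Tp=0$, both have determinant $1$, and $U_1F_1^{-1}=I+\phi py^T$. With $N_0=\phi\,\omega q^Ty^T$ we have
\[
(U_1F_1^{-1},\,UF^{-1})=(I+PN_0,\,I+N_0P)\in G(P).
\]
Thus $(U_1,U,F_1,F)$ is a link with end $F_1^{-1}PF=\rho_t(P)$. Its entries are Laurent polynomials in $z$ whose coefficients are polynomial in $t$ and $P$. This proves (i), and shows that $\rho_t$ is a polynomial map of $\POL_{d,m\times n}$ into itself.

\emph{The data of $\tilde P=\rho_t(P)$.} We mark with a tilde the objects attached to $\tilde P$. This agrees with the notation above, since $y^T\tilde P=qF$. A direct multiplication gives $E(\phi)\,\omega E(\phi)^T=\omega$, and so $F^{-1}\omega F^{-T}=U^{-1}\omega U^{-T}$. This matrix is proper and polynomial, with value $\omega$ at infinity. Therefore $F\omega F^T=\omega$, and
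\begin{equation}\label{eq:inv}
F\omega\tilde q^T=\omega q^T,\qquad \tilde p=F_1^{-1}PF\omega\tilde q^T=F_1^{-1}p=p .
\end{equation}
The next computation is the resolvent identity of \cite{IIKS} in our setting. Fix $u\ne\mu$. We have $U-F=\phi\,\omega q^T\tilde q$, and hence $(U(u)-F(u))\,\omega\tilde q(u)^T=0$. Consequently
\[
\phi(\lambda)\,\omega q(\lambda)^T\,\tilde b(\lambda,u)=\Bigl(\frac{U(\lambda)-U(u)}{\lambda-u}-\frac{F(\lambda)-F(u)}{\lambda-u}\Bigr)\omega\tilde q(u)^T .
\]
The first quotient is polynomial in $\lambda$ and the second is strictly proper. Taking strictly proper parts, multiplying by $q(\lambda)$, and using \eqref{eq:inv}, we obtain
\[
\mathcal K\,\tilde b(\cdot,u)=b(\cdot,u)-\tilde b(\cdot,u).
\]
Both sides are polynomial in $u$. Comparing Taylor coefficients with the help of \eqref{eq:jet} gives $(I+BH)\tilde B=B$. The adjugate is additive on $2\times2$ matrices, so \eqref{eq:det1} yields $\tilde B=(I+\adj H\adj B)B=B+\Delta\adj H$. Thus
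\begin{equation}\label{eq:Btilde}
\tilde b_0=b_0,\qquad\tilde b_1=b_1-tb_0\Delta,\qquad\tilde\Delta=\Delta .
\end{equation}

\emph{The group law.} Let $\psi$ be the function $\phi$ of \eqref{eq:par} for the polynomial $\tilde P$ and the parameter $s$, and let $\tilde U,\tilde F$ be the corresponding factors. By \eqref{eq:Btilde}, $\phi+\psi$ is the function of \eqref{eq:par} for $P$ and the parameter $t+s$. We have $E(\phi)E(\psi)=E(\phi+\psi)=E(\psi)E(\phi)$. Together with \eqref{eq:inv}, this gives
\[
I+\psi\,\omega\tilde q^T\tilde q=F^{-1}E(\psi)F=U^{-1}E(\psi)U .
\]
Hence $E(\phi+\psi)F\tilde F=E(\psi)U\tilde F=U\tilde U$. A factorization into a unimodular matrix and a biproper matrix with value $I$ at infinity is unique. So $F\tilde F$ is the right factor in the definition of $\rho_{t+s}(P)$. Since $\tilde p=p$, the two left factors multiply to $I+[(\phi+\psi)p]_-y^T$. Therefore $\rho_s(\rho_t(P))=\rho_{t+s}(P)$, and clearly $\rho_0$ is the identity.

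\emph{The velocity.} At $t=0$ we have $\phi=0$, $\jet f=\jet q$, and $\dot\phi=b_0z^{-2}-2b_1z^{-1}$. Since $b(\lambda,\lambda)=w(\lambda)$, we have $b_0=w(\mu)$ and $2b_1=w'(\mu)$. Differentiating the definition of $\rho_t$ gives $[PN]_-P-P[NP]_-$ with $N$ as in \eqref{eq:rowvel}.
\end{proof}

By transposition, the column operations also form one-parameter groups satisfying (i).

\subsection{Transitivity of the row and column operations}

The velocities \eqref{eq:rowvel} are only special combinations of the fields $V_N$. To see that they suffice we need the following lemma.

\begin{lemma}\label{lem:wr}
Let $v$ be a polynomial row of degree $e$ with $v(\mu)\ne0$ for all $\mu\in\C$, and let $\hat v$ be a polynomial row of degree at most $e-2$. Suppose that $\hat v\omega v^T$ and $v'\omega v^T$ are linearly dependent over $\C$ for every constant skew-symmetric $\omega$. Then $\hat v=0$.
\end{lemma}

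\begin{proof}
We may assume $e\ge2$. For generic constant vectors $x_1,x_2$, the polynomials $a_i=vx_i$ are coprime and have degree $e$. Put $\hat a_i=\hat vx_i$ and $\omega=x_1\wedge x_2$. Since $a_1'a_2-a_2'a_1\neq0$, there is $c\in\C$ with
\[
\hat a_1a_2-\hat a_2a_1=c\,(a_1'a_2-a_2'a_1).
\]
So $a_1$ divides $\hat a_1-ca_1'$, which has degree less than $e$ and must vanish. As $\deg a_1'=e-1>\deg\hat a_1$, we get $c=0$ and $\hat vx_1=0$. This holds for a dense set of $x_1$.
\end{proof}

\begin{lemma}\label{lem:span}
For every $P\in\POL_{d,m\times n}$, the span of the matrices $XP+PY$ and of the velocities at $P$ of the row and column operations contains $\D(P)$.
\end{lemma}

\begin{proof}
We may assume $P\ne0$. Let $\xi$ be a linear functional on $\POL_{d,m\times n}$ that vanishes on this span. We must show that $\xi(V_N(P))=0$ for all $N$.

Write $\xi(R)=\Res\tr(\Xi R)$ with $\Xi=\sum_{j=0}^d\Xi_j\lambda^{-j-1}$. For rational matrices of compatible sizes, $\Res\tr(A[C]_+)=\Res\tr([A]_-C)$. Hence
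\begin{equation}\label{eq:M}
\xi(V_N(P))=\Res\tr(NM),\qquad M=P[\Xi P]_--[P\Xi]_-P=[P\Xi]_+P-P[\Xi P]_+ .
\end{equation}
It suffices to prove that the matrix polynomial $M$ is zero. Since $\xi$ vanishes on all $XP+PY$, we have $\Res P\Xi=0$ and $\Res\Xi P=0$. That is,
\begin{equation}\label{eq:decay}
[P\Xi]_-=O(\lambda^{-2}),\qquad[\Xi P]_-=O(\lambda^{-2}).
\end{equation}
Insert \eqref{eq:rowvel} in \eqref{eq:M} and put $h=y^TM\omega q^T$. We get $w(\mu)h'(\mu)-w'(\mu)h(\mu)=0$ for all $\mu$. So, for all $y$ and $\omega$,
\begin{equation}\label{eq:dep}
y^TM\omega q^T\ \text{ and }\ q'\omega q^T\ \text{ are linearly dependent over }\C .
\end{equation}
Let $g$ be the greatest common divisor of the entries of $P$. Write $P=gP_0$ and $e=\deg P_0$.

Suppose first that $P$ has rank at least two. The two expressions in \eqref{eq:M}, together with \eqref{eq:decay}, show that $M=gM_0$ with $M_0$ polynomial of degree at most $e-2$. The matrix $P_0(\mu)$ is never zero, and it has rank one for only finitely many $\mu$. So the set of pairs $(\mu,y)$ with $y^TP_0(\mu)=0$ has dimension at most $m-1$. For generic $y$, the row $v=y^TP_0$ therefore has no zeros and has degree $e$. The two polynomials in \eqref{eq:dep} are $g^2(y^TM_0)\omega v^T$ and $g^2v'\omega v^T$. By Lemma~\ref{lem:wr}, $y^TM_0=0$. Hence $M=0$.

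Suppose now that $P$ has rank one. Then $P=guv$, with a polynomial column $u$ and a polynomial row $v$ that have no zeros. Put $\sigma=\tr(\Xi P)$, so that $v\Xi P=\sigma v$ and $P\Xi u=\sigma u$. Define
\begin{align*}
\hat v&=v[\Xi P]_--[\sigma]_-v=[\sigma]_+v-v[\Xi P]_+,\\
\hat u&=[\sigma]_-u-[P\Xi]_-u=[P\Xi]_+u-[\sigma]_+u .
\end{align*}
These vectors are polynomial, and $M=g(u\hat v+\hat uv)$. By \eqref{eq:decay}, $\deg\hat v\le\deg v-2$ and $\deg\hat u\le\deg u-2$. Choose $y$ with $y^Tu\ne0$. The polynomials in \eqref{eq:dep} are $(gy^Tu)^2\hat v\omega v^T$ and $(gy^Tu)^2v'\omega v^T$, so $\hat v=0$ by Lemma~\ref{lem:wr}. The same argument with the column operations gives $\hat u=0$. Again $M=0$.
\end{proof}

This brings us to our second main result.

\begin{theorem}\label{th:gen}
Let $m,n,d\ge1$ and $P,Q\in\POL_{d,m\times n}$. The following statements are equivalent:
\begin{itemize}
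\item[\rm(a)] $P$ and $Q$ have the same complete eigenstructure;
\item[\rm(b)] $Q\in\Gamma P$;
\item[\rm(c)] $Q$ is obtained from $P$ by one strict equivalence and at most $2mn(d+1)$ row and column operations.
\end{itemize}
Moreover, $\orb(P)$ is a smooth irreducible variety with tangent space $\D(P)$ at $P$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:row} and~\ref{lem:span} give conditions (i) and (ii) of Theorem~\ref{th:crit}. At any point, at most $\dim\POL_{d,m\times n}=mn(d+1)$ velocities are needed in (ii). So all the statements follow from that theorem.
\end{proof}

\section{Symmetric matrix polynomials}\label{sec:sym}

For symmetric matrix polynomials the obstruction is an elliptic curve. Behind the example below is the classical relation between $2\times2$ matrix polynomials and hyperelliptic Jacobians \cite[Ch.~IIIa]{Mumf}, but the proof is direct.

\begin{theorem}\label{th:sym}
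The sets $\orb^s(P)$ are the orbits of some group of holomorphic automorphisms of $\POL^s_{d,m\times m}$ if and only if $d=1$ or $m=1$. More precisely, if $m,d\ge2$ and
\[
P=\diag(\lambda^2+1,\lambda^2-1)\oplus0_{m-2},
\]
then $\orb^s(P)$ is a complex submanifold whose group of biholomorphisms is not transitive.
\end{theorem}

\begin{proof}
If $d=1$ \cite{Thom} or $m=1$, the congruences form such a group. Let $m,d\ge2$. The smallest partial multiplicity at infinity is the grade minus the degree, and raising the grade by one adds one to all partial multiplicities at infinity. (See \cite[Thm.~3.2 and Lemma~3.4]{DDD}, whose arguments do not depend on skew-symmetry.) So the set $\X=\orb^s(P)$ is the same for all $d\ge2$, and we take $d=2$.

\emph{The manifold $\X$.} Let $\X_2$ be the set of symmetric $2\times2$ polynomials $R=\lambda^2R_2+\lambda R_1+R_0$ with $\det R=\kappa(\lambda^4-1)$ for some $\kappa\ne0$. Since $\lambda^4-1$ has simple roots, the entries of $R$ have no common root, and their span contains two coprime quadratics. Hence the differential of $\det$ at $R$ maps onto the polynomials of degree at most four, and $\X_2$ is a manifold.

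All minimal indices of $P$ are zero, so $\X$ consists of the polynomials $TRT^T$, with $R\in\X_2$ and $T$ a constant $m\times2$ matrix of rank two. Consider the open set where the leading $2\times2$ block of the coefficient of $\lambda^2$ is invertible. There $\X$ is parametrized by $R\in\X_2$ and $T=\left[\begin{smallmatrix}I\\T_1\end{smallmatrix}\right]$, and $R$ and $T_1$ are recovered holomorphically from $TRT^T$. These charts and their permutations show that $\X$ is a submanifold.

\emph{An invariant.} Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form on symmetric $2\times2$ matrices with $\langle A,A\rangle=\det A$. Define $j(R)=\langle R_2,R_0\rangle/\langle R_2,R_2\rangle$ on $\X_2$. This function is invariant under congruence, so $j(TRT^T)=j(R)$ defines a holomorphic function on $\X$. Comparing coefficients in $\det R=\kappa(\lambda^4-1)$, we find that the Gram matrix of $R_2,R_1,R_0$ is
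\[
\kappa\begin{bmatrix}1&0&j\\0&-2j&0\\j&0&-1\end{bmatrix}.
\]
Its determinant is $2\kappa^3j(j^2+1)$. It also equals $\delta^2/4$, where $\delta$ is the $3\times3$ determinant formed by the entries $(1,1)$, $(1,2)$, $(2,2)$ of $R_2,R_1,R_0$. Therefore $j(j^2+1)$ is locally the square of a holomorphic function on $\X$.

Let $c:\C\to\X$ be holomorphic and $J=j\circ c$. The entire function $J(J^2+1)$ is locally a square, so it is the square of an entire function. We obtain a holomorphic map from $\C$ to the affine curve $\{(j,k):k^2=j(j^2+1)\}$. This curve is a torus with one point removed and is covered by the disc, so $J$ is constant by Liouville's theorem.

Now let $\Phi$ be a biholomorphism of $\X$. Apply this to the curves $t\mapsto\Phi(e^{tY^T}Qe^{tY})$, with $Q\in\X$ and $Y$ constant. It follows that $j\circ\Phi$ is invariant under congruence.

\emph{Two different points.} We claim that every congruence invariant holomorphic function on $\X$ has zero differential at $P$. In the chart above such a function does not depend on $T_1$, so we may take $m=2$. A tangent vector $\left[\begin{smallmatrix}a_{11}&a_{12}\\a_{12}&a_{22}\end{smallmatrix}\right]$ at $P$ is characterized by
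\[
(\lambda^2-1)a_{11}+(\lambda^2+1)a_{22}\in\C\,(\lambda^4-1).
\]
So $a_{11}\in\C(\lambda^2+1)$ and $a_{22}\in\C(\lambda^2-1)$, and the diagonal part is tangent to the congruence class of $P$. The off-diagonal part changes sign under the congruence with $\diag(1,-1)$, which fixes $P$. The differential vanishes on both parts, and the claim follows.

Thus $d(j\circ\Phi)=0$ at $P$, that is, $dj=0$ at $\Phi(P)$. On the other hand, for $s$ near $2$ the holomorphic curve
\[
\begin{bmatrix}\lambda^2+s&\lambda\sqrt{s-1/s}\\ \lambda\sqrt{s-1/s}&\lambda^2-1/s\end{bmatrix}\oplus0_{m-2}
\]
lies in $\X$, and along it $j=(s-1/s)/2$ has nonzero derivative. No biholomorphism of $\X$ sends $P$ to a point of this curve.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

For general and for skew-symmetric complex matrix polynomials of any size and grade, the complete eigenstructure is a complete invariant of an explicit action by polynomial automorphisms. In this sense Kronecker's theorem holds beyond pencils, and it needs no linearization. As a consequence, any reduction within an orbit that is known to exist, such as the triangularization in \cite{TiZa}, can be carried out by finitely many of our operations. Also, two polynomials in the same orbit are related by an automorphism of the whole space that preserves every orbit closure, so the singularities of a closure are the same at all points of an orbit. For symmetric matrix polynomials of size and grade at least two, no such action exists.

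Our proofs bound the number of operations but do not compute them, and an algorithm for this task would be of interest. We have not treated other fields, nor $T$-palindromic, $T$-alternating, or Hermitian matrix polynomials. For the first two of these structures, it is natural to ask whether they behave like the skew-symmetric case or like the symmetric one.

\end{document}
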